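\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{assumption}[defi]{Assumption}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\title{Ergodicity of a linear model of diffusion processes\\ is harder than the halting problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the diffusion $dX_t=\Theta\phi(X_t)dt+\sigma dW_t$, where a bounded sigmoid acts on each coordinate. The estimation theory for $\Theta$ assumes ergodicity, and we ask for which matrices it holds. For $\phi=\tanh$, $\sigma=I$ and every sufficiently large fixed dimension, we prove that the set of ergodic integer matrices is $\Sigma^0_2$-complete, and so is the set of transient ones. Thus neither ergodicity nor its failure can always be certified by a finite computation, and an oracle for the halting problem does not decide it. The proof constructs matrices for which the noise measures the distance $r$ from the origin, and the process moves inwards or outwards according to the state of a Turing machine at a time of order $\log r$. For these matrices, ergodicity is necessary for locally uniform $\sqrt T$-consistent estimation. In the same setting, the asymptotic variance of the maximum likelihood estimator at ergodic integer matrices is not bounded by any computable function of the largest entry.
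\end{abstract}

\section{Introduction}
The subject of this paper is the $p$-dimensional equation
\begin{equation}\label{model}
X_t=X_0+\int_0^t\Theta\phi(X_s)\,ds+\sigma W_t .
\end{equation}
Here $W$ is a standard Brownian motion, $\Theta$ is a $p\times p$ matrix, $\sigma$ is diagonal, and $\phi(x)=(\phi_1(x_1),\ldots,\phi_p(x_p))^T$ is bounded. The main example is $\phi_i=\tanh$.

Fujimori \cite{F} applied the Dantzig selector to this model and obtained consistency, variable selection and asymptotic normality. These results assume ergodicity, moment bounds and a compatibility condition on the information matrix. Later work on high-dimensional drift estimation, such as \cite{CMP,APP,DJ}, derives ergodicity from a drift that is strongly dissipative, or linear and stable. A bounded drift is neither. Since (\ref{model}) has no separate restoring term, one needs to know which matrices $\Theta$ the theory covers. For $\phi(x)=x$ the answer is a condition on the eigenvalues. We show that for sigmoids no effective answer exists.

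Stability is known to be undecidable for constrained random walks \cite{G}, for the Skorokhod problem with a given initial state \cite{GK}, and for saturated linear systems in discrete time \cite{BBKT}. These proofs embed a machine in deterministic dynamics. Baeumer and Kresin \cite{BK} have recently proved that stationarity is undecidable for signed ReLU Hawkes processes. On the other hand, nondegenerate noise destroys the computing power of analog networks with bounded states \cite{MS}, and it makes invariant measures on compact spaces computable \cite{BGR}. Model (\ref{model}) has Gaussian noise in every coordinate, and $\Theta$ is the only place where a program can be stored.

Our results hold in every sufficiently large fixed dimension. For $\phi_i=\tanh$ and $\sigma=I$, the set of ergodic integer matrices and the set of transient integer matrices are both $\Sigma^0_2$-complete (Theorem \ref{complete}). They are $\Sigma^0_2$-hard for every invertible diagonal $\sigma$ and all Lipschitz $\phi_i$ with values in $[-1,1]$ that approach $\pm1$ at the rate $O(1/|x|)$. This is stronger than undecidability. A reduction from the halting problem can leave open that every stable system has a checkable certificate, such as a Lyapunov function from an explicit family. Here every sufficient condition that is verified by a finite computation misses infinitely many ergodic matrices, and the same holds for non-ergodicity. For the matrices we construct, failure of ergodicity also destroys the compatibility condition and the rate $\sqrt T$ (Theorem \ref{stat}).

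Far from the origin $\phi_i$ is close to the sign function, so the dynamics is almost invariant under scaling. The main idea is to use the noise to break this invariance. At distance $r$, one turn of an oscillator takes a time of order $r$ and produces relative errors of order $r^{-1/2}$. These errors push a timer off an unstable equilibrium after a number of turns of order $\log r$. The timer then reads a Turing machine, changes $r$ accordingly, and restarts the machine. Hence the direction of motion can be programmed as a function of the scale (Theorem \ref{program}).

Several ingredients are classical: piecewise linear simulation of machines \cite{M,SS}, fluid approximation \cite{D}, logarithmic exit times from unstable equilibria \cite{Ki}, and majority voting \cite{vN}. The final reduction offsets small probabilities by long pauses, as Kaminski and Katoen \cite{KK} did for probabilistic programs.

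Section 2 collects the assumptions and standard facts. Section 3 constructs the matrix, and Section 4 studies it without noise. The main theorems are proved in Section 5 and applied to estimation in Section 6. Section 7 contains some remarks.

We write $|\cdot|$ for the maximum norm, $x^\pm=\max(\pm x,0)$, and $[x]_a$ for the coordinatewise truncation of $x$ to $[-a,a]$. Positive constants $c,C$ may change from line to line.

\section{Preliminaries}
The initial value is deterministic unless stated otherwise. The following condition is always in force.

\begin{assumption}\label{ass}
The matrix $\sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_p)$ is invertible. Each $\phi_i:\R\to[-1,1]$ is Lipschitz, and $\sup_x|x|\,|\phi_i(x)-\sgn x|<\infty$.
\end{assumption}

We call $X$, or $\Theta$, \emph{ergodic} if there is an invariant probability measure $\mu$. We use these standard facts on uniformly elliptic diffusions; see \cite{B}, \cite[Chapters 3 and 4]{Kh} and \cite{P}.
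\begin{description}
\item[(F1)] Either $X$ is recurrent, or it is transient. In the first case every ball is hit almost surely from every point, and has infinite mean occupation time. In the second case $|X_t|\to\infty$ almost surely, and balls have finite mean occupation time. If one ball is hit almost surely from every point, then $X$ is recurrent.
\item[(F2)] If the hitting time of some ball has locally bounded mean, then $X$ is ergodic. If $X$ is ergodic, then $\mu$ has full support and the ergodic theorem holds from every point. Moreover, $\mu$ is proportional to the mean occupation measure of a cycle between two concentric spheres, for a suitable initial law on one of them.
\item[(F3)] If $X$ is not ergodic, then $T^{-1}\int_0^TP(|X_t|\le K)dt\to0$ for every $K$.
\end{description}
Since the drift is bounded, Girsanov's theorem also gives
\begin{equation}\label{gauss}
P_x(|X_1-x'|\le1)\ge c\,e^{-C|x-x'|^2}.
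\end{equation}
All of this remains true after a linear change of coordinates.

A set of integers is in $\Sigma^0_2$ if it has the form $\{e:\exists j\,\forall n\ \mathcal R(e,j,n)\}$ with $\mathcal R$ decidable. A set is $\Sigma^0_2$-hard if every such set is its preimage under a computable map, and $\Sigma^0_2$-complete if it is also in $\Sigma^0_2$. The set FIN of programs that enumerate a finite set is $\Sigma^0_2$-complete. A $\Sigma^0_2$-hard set is not decidable with a halting oracle, and neither it nor its complement is recursively enumerable. An integer-valued function is computable with a halting oracle if and only if it is the pointwise limit of a computable sequence. See \cite{So} for these facts.

A \emph{labelled machine} is a one-tape Turing machine whose states carry labels $\pm1$. A halting configuration is repeated forever. For a given input, $o_n$ denotes the label at step $n$.

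We call a map \emph{piecewise linear} if it is built from rational affine functions by maxima, minima and rational linear combinations. This includes every continuous map on $\R^k$ with finitely many rational affine pieces \cite{O}. The next lemma is well known \cite{M,SS}.

\begin{lem}\label{tm}
From a labelled machine one can compute a piecewise linear map $f:\R^4\to[-1,1]^4$, and from its input a rational point $s_0\in[-1,1]^4$, such that $o_n$ is the first coordinate of $f^n(s_0)$.
\end{lem}
\begin{proof}
Let the alphabet be $\{0,\ldots,a-1\}$. Code a half-tape $a_1a_2\ldots$ by $\sum_j(2a_j+1)(2a+1)^{-j}$. Code a configuration by its label, a rational number in $[0,1]$ naming its state, and its two half-tapes. One step of the machine then acts by rational affine maps $f_\beta$ on finitely many disjoint closed boxes $S_\beta$. Take $f(s)=[\max_\beta\{f_\beta(s)-K\operatorname{dist}(s,S_\beta)\}]_1$, coordinatewise, with $K$ large.
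\end{proof}

\section{Construction of the drift matrix}
Fix a labelled machine and an input. Let the integer $\lambda\ge2$ be a Lipschitz constant of $f$, and put $\Lambda=\lambda^{20}$.

\subsection{The map to be iterated}
We define a piecewise linear map $G:\R^{15}\to[-1,1]^{15}$. Its argument is $\zeta=(w,s^1,s^2,s^3,b)$. Here $w\in\R^2$ is a timer, the $s^i\in\R^4$ are three copies of the machine, and $b\in\R$ will control the radial motion.

Let $\Gamma(\theta)$, $0\le\theta\le8$, run counterclockwise at unit speed around the boundary of $[-1,1]^2$, starting at $(1,0)$. We call $\theta$ the angle of $\Gamma(\theta)$. Put
\[
\Psi(t\Gamma(\theta))=t\,\Gamma(\min(\Lambda\theta/2,8)),\qquad t\ge0.
\]
This map is continuous, preserves the norm, and is linear on each of finitely many rational cones.

The trapezoid with knots $t_1<t_2<t_3<t_4$ is the continuous function that is $0$ outside $(t_1,t_4)$, is $1$ on $[t_2,t_3]$, and is affine in between. Let $\chi_0$ have knots $\Lambda^{-15},\Lambda^{-14},\Lambda^{-12},\Lambda^{-11}$. For $i=1,2,3$, let $\chi_i$ have knots $\Lambda^{-11},\Lambda^{-10},i\Lambda^{-3},(i+1)\Lambda^{-3}$. Write
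\[
v=[2w]_1,\qquad \beta_i=\min\{\chi_i(v_2),(2v_1-1)^+\},\qquad i=0,1,2,3.
\]
The components of $G$ are
\begin{align*}
G_w&=\Psi(v),\\
G_{s^i}&=s_0+[f(s^i)-s_0]_{2(1-\beta_i)},\qquad i=1,2,3,\\
G_b&=[\,2\operatorname{median}(s^1_1,s^2_1,s^3_1)\,]_{\beta_0}.
\end{align*}
Copy $i$ makes a step when $\beta_i=0$ and is reset when $\beta_i=1$. An intermediate value may corrupt it, which is the reason for using three copies.

Put $F(\rho,z)=\rho\,G(z/\rho)$ for $\rho>0$. Since $\max(a,a')=a+(a'-a)^+$, there are gates
\begin{equation}\label{gates}
\pi_k=\ell_k(\rho,z,\pi_1,\ldots,\pi_{k-1})^+,\qquad k=1,\ldots,N,
\end{equation}
with rational linear forms $\ell_k$, such that $F_j^+=\pi_{k(j)}$ and $F_j^-=\pi_{k'(j)}$ for suitable indices. We call these the output gates. Their values lie in $[0,\rho]$ for all $z$. The input enters only through the coefficients $s_0$, so $N$ depends only on the machine.

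\subsection{The network}
We use coordinates $y\in\R^p$ and define rational matrices $A$ and $B$ by specifying linear forms $x=Ay$ and velocities $\dot y=Bu$. One should think of $u_i$ as the sign of $x_i$. Put $m=3(N+33)$ and $\alpha=1/(1000m)$. A small rational number $\eps\in(0,1)$ will be chosen at the end of Section 4.

\medskip\noindent\emph{The clock.} It has coordinates $q=(q_1,q_2)$, with
\[
x_1=q_1-q_2-\eps Z_{15},\quad x_2=q_1+q_2,\quad
\dot q_1=\frac{u_1-u_2}2,\quad \dot q_2=\frac{u_1+u_2}2 .
\]
The coordinate $Z_{15}$ is defined below. For $\eps=0$ and $u=\sgn x$, the clock runs counterclockwise around a square at unit speed. Let $q^0(t)$ be this motion started at $(r,0)$. It reaches $(-r,0)$ at time $4r$.

\medskip\noindent\emph{The comparators.} A comparator is a coordinate $h_k$ with
\[
x_k=\psi_k(q)-h_k,\qquad \dot h_k=\alpha u_k .
\]
There is one \emph{timing} comparator for each of the forms $\psi_k(q)=\pm q_2-jq_1/m$, $1\le j<m$. On $[0,4r]$, the function $\psi_k(q^0(t))$ changes sign once, from negative to positive, at $t_k=jr/m$ or $t_k=4r-jr/m$ respectively. Moreover,
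\begin{equation}\label{cross}
|\psi_k(q^0(t))|\ge\min(|t-t_k|,r/m).
\end{equation}
The times $t_k$ divide $[0,4r]$ into \emph{slots}. There are $m-1$ early slots, one long middle slot, and $m-1$ late slots. We also add two or more \emph{spare} comparators with $\psi_k(q)=q_1+q_2$. They act on no other coordinate.

\medskip\noindent\emph{The registers.} A \emph{node} is a coordinate $y_i$ with
\[
x_i=g_i(y)-y_i,\qquad \dot y_i=a_i(u_i+c_i),\qquad c_i=\sum_k\gamma_{ik}u_k .
\]
The linear form $g_i$ is its \emph{target}, $a_i>0$ is its speed, and $c_i$ is its \emph{mode}. The sum runs over the timing comparators. In mode $0$ a node follows its target. In mode $1$ it can only rise, and in mode $-1$ it can only fall.

A \emph{register} $U$ is a pair of nodes $U',U$, where the target of $U$ is $U'$. By the target of the register we mean the target of $U'$. The registers are, in this order,
\[
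\begin{array}{c|c}
\text{register}&\text{target}\\ \hline
Z_j,\ 1\le j\le15& V_{k(j)}-V_{k'(j)}\\
Z_0&-q_1/2\\
E_j,\ 0\le j\le15& Z_j\\
V_k,\ 1\le k\le N&\ell_k(\hat\rho,\hat z,V_1,\ldots,V_{k-1})
\end{array}
\]
where $\hat z_j=Z_j-E_j$ for $1\le j\le15$, and $\hat\rho=Z_0-E_0-\eps\hat z_{15}/2$.

The nodes $Z_1',\ldots,Z_{15}'$ are called \emph{slow} and have speed $100m$. All other nodes are \emph{fast}. The target of a fast node $i$ involves only $q_1$ and earlier nodes. Recursively, choose an integer $\nu_i\ge1$ that bounds $|\dot g_i|$ for all $\eps\le1$ when $|\dot q_1|\le1$ and $|\dot y_j|\le2a_j$ for the earlier nodes. Then put $a_i=100m\nu_i$.

\medskip\noindent\emph{The schedule.} For a register $U$ with target $g$, ``copy $U$'' is meant to set $U$ to $g$, and ``raise $U$'' is meant to set it to $\max(U,g)$. The instructions are as follows.
\begin{description}
\item[Early slots:] copy $Z_0$; copy $E_0,\ldots,E_{15}$; copy $V_1,\ldots,V_N$.
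\item[Late slots:] copy $Z_0,\ldots,Z_{15}$; raise $V_1,\ldots,V_N$; copy $Z_1,\ldots,Z_{15}$.
\end{description}
Each instruction for a single register occupies two consecutive slots, with an idle slot before and after it. The first instruction of every register is a copy.

The node $U$ has mode $0$ in the second slot of each of its copies. It has mode $-1$ before the first such slot, and mode $1$ in all remaining slots. The node $U'$ has mode $0$ in both slots of each instruction for $U$, and otherwise has the mode opposite to that of $U$.

The first and last modes of each node are opposite. Therefore these modes are realized, when $u_k=\sgn\psi_k(q^0)$, by taking $\gamma_{ik}$ to be half the jump of the mode of node $i$ at $t_k$.\medskip
The matrix $A$ is invertible. Indeed, if $Ay=0$, every node equals its target. This gives in turn $E=Z$, $V=0$, $Z_j=0$ for $j\ge1$, $q=0$, and $y=0$. We put $\Theta=AB$. Then $Y=A^{-1}X$ satisfies
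\begin{equation}\label{Y}
dY_t=B\phi(AY_t)\,dt+d\Xi_t,\qquad \Xi=A^{-1}\sigma W .
\end{equation}
By adding spare comparators, we can make $p$ any integer above a bound that depends only on the machine.

\section{Paths of the saturated system}
An \emph{$\eta$-path} is a Lipschitz solution of $\dot y=Bu$ such that $u(t)\in[-1,1]^p$, and $u_i=\sgn x_i$ whenever $|x_i|>\eta$. The negative of an $\eta$-path is an $\eta$-path.

In this section $\eps$ is sufficiently small, and constants do not depend on $\eps$, $\phi$ or $\sigma$. All of them are obtained from the rational data of Section 3 by finitely many arithmetic operations. We write $o(r)$ for a quantity bounded by $C\eps^{1/2}r$.

Every $\eta$-path has speed at most $C$. The forms $q_2-q_1$ and $q_1+q_2$ have velocities $u_2$ and $u_1$. This gives the following description of the clock.
\begin{description}
\item[(K)] Suppose that $|q(0)|=r$ and that $\eta+\eps|Z_{15}|\le\delta$ on a time interval of length $O(r)$, with $\delta/r$ small. Then $q$ moves parallel to an axis at unit speed, except during turns of duration $O(\delta)$ near the diagonals. It follows the motion around $[-r,r]^2$ up to an error $O(\delta)$.
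\end{description}

\subsection{Arbitrary initial states}
Put $H=|x_1|+|x_2|$. The first lemma says that the network cannot stay large while the clock is small.

\begin{lem}\label{global}
There are constants $C_1,C_2\ge1$ such that every $\eta$-path has the following properties.
\begin{description}
\item[(i)] If $T\ge C_1|y(0)|$ and $\eta\le\eps^2T$, then $\sup_{[T/2,T]}|y|\le C_1(H(T)+\eps T)$.
\item[(ii)] If $|y(0)|=R$ and $\eta\le\eps^2R$, then at some time $t\le C_2R$ either $|y|\le R/3$, or $q_2=0$ and $\max(R,|y|)\le C_2q_1$.
\end{description}
\end{lem}
\begin{proof}
We have $\dot x_1=-u_2+O(\eps)$ and $\dot x_2=u_1$. Hence $\dot H=O(\eps)$ when both $|x_1|$ and $|x_2|$ exceed $\eta$. On an interval where $H\ge\eps T$, a passage of $x_1$ or $x_2$ through $[-\eta,\eta]$ lasts at most $4\eta$. Successive passages are at least $\eps T/3$ apart, so their total duration is $O(\eta/\eps)=O(\eps T)$. Thus $H\le H(T)+C\eps T$ on $[0,T]$. Since $|y|\le CT$ there,
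\[
S:=\eta+\sup_{[0,T]}|q|\le H(T)+C\eps T .
\]

We use an elementary fact. Suppose that $\dot\xi=au$ and $|\dot g|\le a/2$, and that $u=\sgn(g-\xi)$ whenever $|g-\xi|>\delta$. Then $|g-\xi|\le\delta$ from time $2|g(0)-\xi(0)|/a$ on.

First apply it to the comparators with $g=0$, which gives $h_k=O(S)$. From then on,
\[
\tilde y_i=y_i-\frac{a_i}{\alpha}\sum_k\gamma_{ik}h_k
\]
differs from $y_i$ by $O(S)$, and has velocity $a_iu_i$. Next apply the fact to $\tilde y_i$ for the fast nodes, with $g=g_i(\tilde y)$. This gives $x_i=O(S)$ for all of them. Consequently $Z_j-E_j=O(S)$, and by induction $V_k=O(S)$. The slow nodes now have targets $O(S)$. A third application, with $g=0$, makes them $O(S)$, and hence $y=O(S)$. Each of the three stages takes a time $O(|y(0)|)$. This proves (i).

For (ii), take $T=C_1R$. If $|y(T)|>R/3$, then $H(T)\ge R/(4C_1)$ by (i). So $|q(T)|$ is of order $R$, and (K) applies from time $T$.
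\end{proof}

\subsection{One cycle of the clock}
For a state $y$ with $q_1>0$, define its amplitude, memory and defect by
\[
r=q_1,\qquad z=-(Z_1,\ldots,Z_{15}),\qquad d=\max_U\,(U-U')^+ .
\]
A \emph{cycle of accuracy $\eta$} from $y$ consists of an $\eta$-path with $y(0)=y$, run for the time $T=4r-q_2$, and a next state $y^*$ with $|y^*+y(T)|\le\eta$. We always require $\eta\le\eps^2r$. Note the change of sign: a cycle is half a turn of the clock, followed by a reflection.

Define $\omega_k\in[-2,2]$ by $\int_0^{4r}\sgn\psi_k(q^0)dt=2\omega_kr$, and put $\hat h_k=h_k+\alpha\omega_kr$.

\begin{defi}
A state is \emph{ready} if the following conditions hold.
\begin{description}
\item[(C0)] $|q_2|\le\eps^{1/2}r$ and $|y|\le\eps^{-1/4}r$.
\item[(C1)] $|\hat h_k|\le r/(10m)$ for timing comparators, and $|h_k|\le3r$ for spare ones.
\item[(C2)] $|x_i|\le5\nu_ir$ for every fast node.
\item[(C3)] $d\le\eps r$.
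\item[(C4)] $|V_k|\le2r$ for every output gate.
\item[(C5)] $|Z_j'|\le5r$ for every slow node.
\end{description}
\end{defi}

\begin{lem}\label{cycle}
There are constants $N_0$ and $C_0$ with the following properties.
\begin{description}
\item[(i)] If $|q_2|\le\eps^{1/2}r$ and $|y|\le2C_2r$, then the state after $N_0$ cycles is ready, and its amplitude is in $[r/2,2r]$.
\item[(ii)] If $y$ is ready, then $|y(t)|\le C_0r$ during the cycle, $y^*$ is ready, $d^*\le3\eta$, and
\[
|r^*-r-\eps z_{15}|+|z^*-F(r,z)|\le C_0(\eta+d).
\]
\item[(iii)] Let $y$ be ready. Add to $\dot Z_2$ a nonnegative forcing with integral $M$, supported in the last $r/(4m)$ time units of the cycle. Then still $d^*\le3\eta$, and
$z_2^*\ge F_2(r,z)+M-C_0(\eta+d)$.
\end{description}
\end{lem}
\begin{proof}
Assume (C0). By (K), we have $q(t)=q^0(t)+o(r)$, and both $r^*-r$ and $q_2^*$ are $O(\eps^{3/4}r)$. Replacing $r$ by $r^*$ therefore changes the ratios below by only $O(\eps^{1/2})$. We prove the following claim for $l=1,\ldots,5$.
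\begin{quote}
If the conditions preceding (C$l$) hold at $y$, then each quantity in (C$l$) either satisfies its bound at $y^*$, or its ratio to the amplitude has decreased by a constant $c>0$.
\end{quote}

\emph{Step 1: comparators.} Put $u_k^0=\sgn\psi_k(q^0)$ for a timing comparator. Then
\[
-\hat h_k^*=\hat h_k+\alpha\int_0^T(u_k-u_k^0)\,dt+o(r).
\]
The integral term is at most $9\alpha r$ in modulus, and $|h_k(t)-\hat h_k|\le7\alpha r$ throughout. If $\hat h_k\ge r/(20m)$, then $u_k=-1$ whenever $\psi_k(q^0)\le r/(30m)$. So $u_k\le u_k^0$, and the integral is at most $-r/(15m)$. The case $\hat h_k\le-r/(20m)$ is symmetric. In the remaining case the bound holds at $y^*$. A spare comparator moves towards zero at speed $\alpha$ when $|h_k|>5r/2$. This proves the claim for $l=1$.

Now assume (C1). By (\ref{cross}), $u_k=u_k^0$ unless $|t-t_k|<r/(4m)$. Hence every slot has a \emph{core}, of length at least $r/(2m)$, on which all modes have their scheduled values. Between two consecutive cores only one comparator is undecided, so each mode lies between its two scheduled values. In particular $|c_i|\le1$. It follows that $|\dot y_i|\le2a_i$, and that a node with $|x_i|>\eta$ never moves away from its target.

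\emph{Step 2: fast nodes.} When $|x_i|>\eta$, it grows at rate at most $\nu_i$. On a core of mode $0$ it decreases by at least $(a_i-\nu_i)r/(2m)\ge49\nu_ir$, unless it reaches $\eta$. Every node has such a core. Thus
\[
|x_i(T)|\le\max\{|x_i(0)|-40\nu_ir,\ \eta+\nu_iT\},
\]
which proves the claim for $l=2$.

Under (C2) we have $|x_i|\le10\nu_ir$ throughout. So, during any core, a fast node comes within $\eta$ of its target, provided that its mode permits motion in that direction.

\emph{Step 3: defects.} By the end of the second core of the first copy of $U$, we have $U'-U\le\eta$. Afterwards the mode of $U$ is nonnegative. Hence $U$ rises faster than $U'$ whenever $U'-U>\eta$, and the inequality persists. After the reflection, $d^*\le3\eta$. This proves the claim for $l=3$.

\emph{Step 4: instructions.} Assume (C3). In this step and the next, statements about values hold up to $O(\eta+d)$, which is $o(r)$.

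Outside its own instructions and their adjacent transition intervals, a register has modes $(c_{U'},c_U)=\pm(-1,1)$. In the modes $(-1,1)$, the node $U'$ cannot rise, $U$ cannot fall, and $U$ rises only while $U\le U'+\eta$. The other case is symmetric. By Step 3 and the definition of $d$, the value $U$ is therefore constant, whatever the target of the register does.

During an instruction for $U$, its target is thus a constant $g$. For $Z_0$ this follows from (K). Suppose that $U'$ is fast. In the first slot $U'$ moves to $g$. Meanwhile $U$ moves to $\min(U,g)$ if this is its first instruction, and to $\max(U,g)$ otherwise. In the second slot of a copy, $U$ moves to $g$. So the instruction has its intended effect, and $U$ stays between its old and new values.

The early slots now give $Z_0=E_0=-r/2$ and $E_j=Z_j=-z_j$, and then $V=0$. In the middle slot $Z_{15}=-z_{15}$, so the clock makes its first turn at $q_2=r+\eps z_{15}$. Hence $r^*=r+\eps z_{15}$. The late copy of $Z_0$ gives $Z_0-E_0=r+\eps z_{15}/2$.

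The next copies of $Z_1,\ldots,Z_{15}$ may be incomplete, but in any case $\hat\rho=r+o(r)$ by (C0). The raises start from $V=0$, so they evaluate (\ref{gates}) at $(\hat\rho,\hat z)$. The output gates end in $[0,\hat\rho]$. This proves the claim for $l=4$.

\emph{Step 5: slow nodes.} Under (C4), the output gates stay in $[-2r,2r]$ throughout, so the slow nodes have targets in $[-4r,4r]$. A slow node outside $[-9r/2,9r/2]$ never moves outwards. On a core of mode $0$ it moves inwards by $50r$ or enters this interval. This proves the claim for $l=5$.

Under (C5) a slow node is always within $10r$ of its target. Hence the copies of $Z_1,\ldots,Z_{15}$ also have their intended effect. The first of them give $Z_j=0$, so that $(\hat\rho,\hat z)=(r,z)$. The last give $Z_j=F_j(r,z)$. After the reflection, $z^*=F(r,z)$.

\emph{Conclusion.} The bound on $q_2$ and conditions (C1), (C2), (C5) imply $|y|\le Cr$. So readiness is preserved, and (ii) follows.

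For (i), note that $|y|/r$ grows by at most a constant in a cycle. By the claim, (C1)--(C5) become true one after another, within a number $N_0$ of cycles that does not depend on $\eps$. For small $\eps$, (C0) holds during these cycles and the amplitude changes by $o(r)$.

In (iii) the forcing acts within the last core, where all registers have modes $(-1,1)$. There every $U'-U$ is nonincreasing, and $Z_2$ rises by at least $M$.
\end{proof}

We now fix a rational $\eps$ for which both lemmas hold and
\begin{equation}\label{eps}
\eps\,(C_0+C_1^2+\lambda^6)\le10^{-3}.
\end{equation}
This number, and hence $\Theta$, is computable from the machine and its input. It does not depend on $\phi$ or $\sigma$.

\section{Ergodicity and transience}
From now on, constants may depend on $\eps$, $\phi$ and $\sigma$.

\subsection{The effect of the noise}
On an interval $[t_0,t_0+T]$ with $T\ge1$, let $u_i=\sgn X^i$ if $|X^i|>\sqrt T$, and let $u_i=\phi_i(X^i)$ otherwise. By Assumption \ref{ass} and (\ref{Y}), the function $y(t)=Y_{t_0}+\int_{t_0}^tBu\,ds$ is an $\eta$-path with
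\begin{equation}\label{approx}
\sup|Y-y|\le\eta,\qquad \eta=C\Big(\sqrt T+\sup_{t\le T}|\Xi_{t_0+t}-\Xi_{t_0}|\Big).
\end{equation}
We may also subtract a Lipschitz function from $\Xi$ in (\ref{approx}), if we add its derivative to $\dot y$ as a forcing.

Define stopping times and states by
\[
T_0=0,\qquad y_n=(-1)^nY_{T_n},\qquad T_{n+1}=T_n+4q_1(y_n)-q_2(y_n).
\]
Let $r_n$ be the amplitude of $y_n$. Put $c_0=1/(4\log(2\Lambda))$. The following result applies equally to $-Y$, since $-\phi(-\,\cdot)$ satisfies Assumption \ref{ass}.

\begin{prop}\label{step}
Let $r$ be large and $\varsigma\in\{-1,1\}$. Suppose that $o_n=\varsigma$ for $c_0\log r\le n\le\log r$, and that $y_0$ is ready with amplitude $r$. With probability at least $1-(\log r)^{-2}$, the sequence $r_n$ first leaves $(r/2,2r)$ at an index $n\le C\log r$, the states $y_0,\ldots,y_n$ are ready, and $(r_n/r)^\varsigma\in[2,3]$.
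\end{prop}
\begin{proof}
We consider at most $(\log r)^2$ cycles, and stop at the exit from $(r/2,2r)$. Put
\[
\xi_n=1+r^{-1/2}\sup_{T_n\le t\le T_{n+1}}|\Xi_t-\Xi_{T_n}| .
\]
Given the past, $\xi_n$ has Gaussian tails, uniformly in $r$. We also stop if some $\xi_n$ exceeds $2\log r$, which has probability $O(1/r)$.

By (\ref{approx}) and Lemma \ref{cycle}, all states until then are ready. The first cycle changes the amplitude by less than one percent, by (\ref{eps}). Let $\zeta_n=(w_n,s_n^1,s_n^2,s_n^3,b_n)$ be the memory of $y_n$ divided by $r_n$. For $n\ge1$ we have $|\zeta_n|\le2$ and
\begin{equation}\label{rec}
\zeta_{n+1}=\frac{G(\zeta_n)}{1+\eps b_n}+e_n,\qquad
\frac{r_{n+1}}{r_n}=1+\eps b_n+e_n',
\end{equation}
where
\[
|e_n|+|e_n'|\le C(\xi_{n-1}+\xi_n)r^{-1/2}\le\delta:=r^{-1/3}.
\]
The term $\xi_{n-1}$ enters only through the defect.

\emph{Step 1: the phases of the timer.} Recall that $v=[2w]_1$. Call a step \emph{central} if $|w|<1/2$, \emph{waiting} if $v_1=1$ and $v_2<\Lambda^{-15}$, and \emph{firing} otherwise. By (\ref{rec}),
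\begin{equation}\label{central}
|w_{n+1}|\ge0.9\min(2|w_n|,1)-|e_n| .
\end{equation}
So the central steps form an initial period. All $\beta_i$ vanish in this period, except in at most two steps with $|w|>1/4$. They also vanish in waiting steps.

If $v_{n,1}=1$ and $v_{n,2}\le1/(2\Lambda)$, then
\begin{equation}\label{timer}
v_{n+1,1}=1,\qquad v_{n+1,2}=\frac{\Lambda v_{n,2}^+}{1+\eps b_n}+2e_{n,2}.
\end{equation}
At any other non-central step, all $\beta_i$ vanish and $G_w=\Gamma(\theta)$ with $1/4\le\theta\le8$. The next $v$ then either has $v_1=1$ and $v_2\le2\delta$, or has its angle in $[1/4,7)$. In the second case $G_w=(1,0)$, and the first case occurs one step later.

Hence waiting and firing periods alternate, and a firing period lasts at most $20$ steps. A waiting period that follows a firing period starts with $v_2\le2\delta$. After $j$ more steps, $v_2\le2\delta(2\Lambda)^j$. So this period lasts at least $c_0\log r$ steps.

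\emph{Step 2: the noise ends each period.} We show the following bounds, except with conditional probability $\exp(-c\log r/\log\log r)$ for each period: the central period lasts at most $C\log r$ steps, and a waiting period lasts at most $\log r/(10\log\lambda)$ steps.

In the central period put $D_n=\sqrt r\,|w_n|$ and $\kappa=1.8$. In a waiting period put $D_n=\sqrt r\,v_{n,2}^+$ and $\kappa=0.9\Lambda$. While the period lasts, (\ref{central}) and (\ref{timer}) give
\[
D_{n+1}\ge\kappa D_n-C_3(\xi_{n-1}+\xi_n).
\]
Put $K=8C_3$ and $J=\lceil5\log\log r\rceil$. An attempt consists of $J+2$ consecutive cycles, starting with cycle $n$. It succeeds if the period ends during it, or if the following three events occur.
\begin{enumerate}
\item We have $\xi_n\le2$.
\item If $D_{n+1}\ge K$, then $\xi_{n+1}\le2$. If $D_{n+1}<K$, then the increment of $\Xi$ in cycle $n+1$ stays within $\sqrt r$ of a ramp. The ramp moves only the coordinate $Z_2$, and raises it linearly by $K'\sqrt r$ during the last $r_{n+1}/(4m)$ time units. Signs refer to the reflected process $(-1)^{n+1}Y$.
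\item We have $\xi_{n+2+j}\le2(5/4)^j$ for $0\le j<J$.
\end{enumerate}
If $D_{n+1}<K$, the second coordinate of $G_w$ is at least $-2K/\sqrt r$. So Lemma \ref{cycle}(iii), with a large constant $K'$, gives $D_{n+2}\ge K$. It also gives the same bound on the defect as $\xi_{n+1}\le2$ would. If $D_{n+1}\ge K$, both conclusions are immediate. The third event then gives $D_{n+2+j}\ge K(5/4)^j$ by induction, and so $D_{n+2+J}\ge K\log r$.

From then on $D$ is multiplied by at least $\kappa-1/2$ in each step, because $\xi\le2\log r$. Since $D\le\sqrt r$, the central period ends within $C\log r$ further steps. A waiting period ends within $\log r/(38\log\lambda)$ further steps.

An attempt succeeds with conditional probability at least $c>0$. For the first two events this follows from Brownian scaling and the Cameron--Martin theorem: $\Xi$ is nondegenerate, and the ramp has bounded Cameron--Martin norm. For the third event, the Gaussian tails give a convergent infinite product. Repeating attempts during $\log r/(20\log\lambda)$ steps proves the bounds.

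We assume below that these bounds hold for the central period and for the first $\lceil4/\eps\rceil$ waiting periods. The total probability excluded so far is less than $(\log r)^{-2}$.

\emph{Step 3: the machine is restarted and read.} Call a firing period \emph{complete} if it follows a waiting period. In a complete period, $v_2$ starts in $[\Lambda^{-15},2\Lambda^{-14}]$ and is multiplied by factors in $[\Lambda/2,2\Lambda]$ until it exceeds $1/(2\Lambda)$. Thus $\beta_0$ can be positive only in the first five steps, and it equals $1$ at least once. While it is positive, $\beta_1=\beta_2=\beta_3=0$.

Later come at least three consecutive steps with $\beta_1=\beta_2=\beta_3=1$. After the first of them $|b|\le\delta$, so all copies are reset to $s_0+O(\delta)$. At most one step has $v_2\in(\Lambda^{-3},4\Lambda^{-3})$, and at that step at most one $\beta_i$ lies strictly between $0$ and $1$. Therefore at least two copies start from $s_0+O(\delta)$ and obey $s_{n+1}=f(s_n)+O(\delta)$ until the next firing period.

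During the first five steps of that next period, each of these two copies has made between $c_0\log r$ and $\log r/(10\log\lambda)+25$ steps. Their exact labels are therefore $\varsigma$. Their accumulated errors are at most
\[
Cr^{1/10}\delta+15\eps\lambda^5<1/2,
\]
where the second term accounts for the denominators in (\ref{rec}) during these five steps. The median lies between the first coordinates of these two copies. Hence $G_b=\varsigma\beta_0$.

By (\ref{rec}), every complete firing period after the first increases $\varsigma\log r_n$ by at least $\eps/2$. Before the second complete period, at most $13$ steps with $n\ge1$ have $|b_n|>\delta$. Together with the first cycle, they change $\log r_n$ by less than $1/10$. All other contributions total $O(\delta(\log r)^2)$. So $r_n$ leaves $(r/2,2r)$ on the side $\varsigma$ within $\lceil4/\eps\rceil$ complete periods.
\end{proof}

\begin{cor}\label{inward}
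Let $l\ge1$ and let $|Y_0|=R$ be sufficiently large, depending on $l$. Suppose that $o_n=-1$ for $\frac12c_0\log R\le n\le2\log R$. Then there is a stopping time $\tau\le R^2$ such that
\[
\sup_{t\le\tau}|Y_t|\le CR,\qquad E|Y_\tau|^l\le\tfrac34R^l .
\]
\end{cor}
\begin{proof}
The following events have probability tending to one as $R\to\infty$, uniformly in $Y_0$. By (\ref{approx}), Lemma \ref{global}(ii) and Lemma \ref{cycle}(i), within a time $O(R)$ either $|Y|\le R/2$, or one of $\pm Y$ is ready with amplitude of order $R$. In the second case, a bounded number of applications of Proposition \ref{step} brings the amplitude below $R/(2C_0)$. Then again $|Y|\le R/2$. This takes a time $O(R\log R)$, during which $|Y|<CR$.

Let $\tau$ be the minimum of $R^2$ and the exit time of $|Y|$ from $(R/2,CR)$. Then $R^{-l}E|Y_\tau|^l\to2^{-l}$.
\end{proof}

\subsection{The main theorems}
We say that a label $\varsigma$ has \emph{long runs} if, for infinitely many $k$, we have $o_n=\varsigma$ for all $k\le n\le e^{k^2}$.

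\begin{thm}\label{program}
For every labelled machine there is $p_0$ with the following property. From an input and an integer $p\ge p_0$ one can compute $\Theta\in\mathbb Z^{p\times p}$ such that, for all $\phi$ and $\sigma$ satisfying Assumption \ref{ass}:
\begin{description}
\item[(i)] if $o_n=-1$ for all large $n$, then $X$ is ergodic and $\mu$ has moments of all orders;
\item[(ii)] if $o_n=1$ for all large $n$, then $X$ is transient;
\item[(iii)] if the label $1$ has long runs, then $X$ is not ergodic;
\item[(iv)] if the label $-1$ has long runs, then $X$ is recurrent.
\end{description}
\end{thm}
\begin{proof}
Multiplying $AB$ by a common denominator amounts to a change of time and of $\sigma$. So it suffices to treat (\ref{Y}). Let $\mathcal B=\{|y|\le1\}$.

(i) Fix $l\ge2$ and a large $R_l$. Iterate the stopping time of Corollary \ref{inward} until $|Y|\le R_l$. The $l$-th moments at successive stopping times decrease geometrically. A block started at radius $R$ contributes at most $CR^l$ to $\int|Y_t|^{l-2}dt$. Hence the hitting time $\tau_*$ of $\{|y|\le R_l\}$ satisfies
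\[
E_y\int_0^{\tau_*}|Y_t|^{l-2}dt\le C|y|^l .
\]
By (F2), the case $l=2$ gives ergodicity, and larger $l$ give the moments.

(ii) Let $\bar y_r$ have $q_1=r$ and all other coordinates zero. For large $r$, every point of $\bar y_r+\mathcal B$ is ready. Start there and apply Proposition \ref{step} repeatedly. The failure probabilities sum to at most
\[
\sum_{j\ge0}(\log r+j\log2)^{-2}\le1/2 .
\]
If no failure occurs, the clock stays large and $Y$ never hits $\mathcal B$. By (F1), $X$ is transient.

(iii) Let $k$ be large and as in the definition of long runs, and put $r=e^{k/c_0}$. The argument for (ii) applies until the amplitude exceeds $n_k=\lfloor\exp(e^{k^2})\rfloor$. The last of these cycles alone lasts longer than $n_k$. So from $\bar y_r+\mathcal B$ the process avoids $\mathcal B$ for a time $n_k$ with probability at least $1/2$.

Suppose that $Y$ has a stationary version. By (\ref{gauss}) and the full support of its law,
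\[
P(Y_0\in\mathcal B,\ Y_1,\ldots,Y_{n_k}\notin\mathcal B)\ge c\exp(-Ce^{2k/c_0}).
\]
The events $\{Y_j\in\mathcal B,\ Y_{j+1},\ldots,Y_{n_k}\notin\mathcal B\}$, $0\le j<n_k$, are disjoint. By stationarity, the left side is therefore at most $1/n_k$. This is impossible for large $k$.

(iv) For $k$ as in the definition, Corollary \ref{inward} applies with $l=1$ at all radii between $R_k=e^{2k/c_0}$ and $R_k'=\exp(e^{k^2}/2)$. Fix a starting point, and take $k$ so large that it lies in $\{|y|\le R_k\}$.

From a point of this ball, run the process for one time unit. By (\ref{gauss}), it is then in $\mathcal B$ with probability at least $c\,e^{-CR_k^2}$, and $E|Y_1|\le CR_k$. Next iterate the stopping time of the corollary until $|Y|\le R_k$ or $|Y|\ge R_k'$. This terminates almost surely. Since $|Y|$ is a supermartingale along these times, the second outcome has probability at most $CR_k/R_k'$.

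Repeating this trial, we find that the probability of never hitting $\mathcal B$ is at most $CR_ke^{CR_k^2}/R_k'$. This tends to zero, so $X$ is recurrent by (F1).
\end{proof}

\begin{thm}\label{complete}
There is $p_0$ such that, for every $p\ge p_0$ and under Assumption \ref{ass}, both sets
\[
\{\Theta\in\mathbb Z^{p\times p}:X\text{ is ergodic}\},\qquad
\{\Theta\in\mathbb Z^{p\times p}:X\text{ is transient}\}
\]
are $\Sigma^0_2$-hard. For $\phi_i=\tanh$ and $\sigma=I$, both are $\Sigma^0_2$-complete.
\end{thm}
\begin{proof}
Consider the following fixed machine. On input $e$, it simulates program $e$ in states labelled $-1$, and keeps a list of the elements enumerated so far. When a new element is added, say at step $k$, it passes to states labelled $1$. No configuration has been repeated up to then. So the machine can compute a bound $\bar k\ge k$ from the length of the tape used. It waits for at least $3^{\bar k^2}$ steps, and then resumes the simulation.

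If $e\in\mathrm{FIN}$, the label is eventually $-1$. Otherwise the label $1$ has long runs. By parts (i) and (iii) of Theorem \ref{program}, the resulting matrix is ergodic if and only if $e\in\mathrm{FIN}$. Now exchange the two labels. By parts (ii) and (iv), the resulting matrix is transient if and only if $e\in\mathrm{FIN}$.

For the upper bound, put $m_n(\Theta)=\int_0^nE_0(1-|X_t|)^+dt$. For $\tanh$ and $\sigma=I$, the Euler scheme computes these numbers to any prescribed accuracy, uniformly in $n$ and $\Theta$. By (F1)--(F3), $X$ is ergodic if and only if $\exists j\,\forall n\ m_n\ge n/j$. It is transient if and only if $\exists j\,\forall n\ m_n\le j$. A weak inequality between computable reals is a universal statement, so both conditions are in $\Sigma^0_2$.
\end{proof}

\section{Estimators for drift coefficients}
Suppose that $X$ is observed on $[0,T]$, and put
\[
Q_T=\frac1T\int_0^T\phi(X_t)\phi(X_t)^Tdt .
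\]
The normalized information for row $i$ of $\Theta$ is $\sigma_i^{-2}Q_T$. If $S$ is the support of that row, its compatibility factor \cite{F} is, up to a constant,
\[
\inf\big\{(h^TQ_Th)^{1/2}/\|h_S\|_1:\ h\ne0,\ \|h_{S^c}\|_1\le\|h_S\|_1\big\}.
\]

\begin{thm}\label{stat}
Let $\Theta$ be one of the matrices constructed in Theorem \ref{program}, and let Assumption \ref{ass} hold.
\begin{description}
\item[(i)] If $X$ is ergodic, then $Q_T$ converges almost surely to a positive definite matrix $Q$. The maximum likelihood estimator of row $i$ satisfies $\sqrt T(\hat\Theta_i-\Theta_i)\to^dN(0,\sigma_i^2Q^{-1})$.
\item[(ii)] If $X$ is not ergodic, then the compatibility factor of some row tends to zero in probability. Moreover, there are real matrices $\Theta_T\to\Theta$ with $\sqrt T|\Theta_T-\Theta|\to\infty$ such that the total variation distance between the laws of the observation under $\Theta_T$ and $\Theta$ tends to zero. Hence no estimator is $\sqrt T$-consistent uniformly on a neighbourhood of $\Theta$.
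\end{description}
\end{thm}
\begin{proof}
Part (i) is classical. The functions $\phi_i(x_i)$ are linearly independent and $\mu$ has full support, so $Q=\int\phi\phi^Td\mu$ is positive definite. The martingale central limit theorem applies to
\[
\sqrt T(\hat\Theta_i-\Theta_i)=\sigma_iQ_T^{-1}T^{-1/2}\int_0^T\phi(X_t)\,dW^i_t .
\]

For (ii) we may again take $\Theta=AB$. Let $k,k'$ be two spare comparators, and let $h$ be the difference of the corresponding unit vectors. We show that
\begin{equation}\label{degenerate}
E\,h^TQ_Th\to0 .
\end{equation}
For a set $\mathcal S$ of states, write $\langle\mathcal S\rangle=\limsup_TT^{-1}\int_0^TP(X_t\in\mathcal S)dt$.

\emph{Step 1: $\langle H\le K\rangle=0$ for every $K$.} Let $L$ and then $t$ be large. Consider the intervals $[t-L_j,t]$, where $L_j=2^{-j}t\ge L$. On all of them, (\ref{approx}) holds with $\eta\le L_j^{2/3}$, except on an event whose probability tends to zero as $L\to\infty$, uniformly in $t$.

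Outside this event, suppose that $H\le K$ at time $t$. If $|Y_{t-L_j}|\le L_j/C_1$, then Lemma \ref{global}(i) and (\ref{eps}) give
\[
\sup_{[t-L_{j+1},t]}|Y|\le C_1K+2C_1\eps L_j\le L_{j+1}/C_1 .
\]
The hypothesis holds for $j=0$, so by induction $|Y_t|\le L$. The assertion follows from (F3) by letting $L\to\infty$.

\emph{Step 2: $\langle|x_k|\le K\rangle=\langle|x_{k'}|\le K\rangle=0$ for every $K$.} Suppose that the drift of $X^i$ is $\pm\phi_j(X^j)$ plus a term of modulus at most $1/2$. Take a smooth odd nondecreasing function $g$ that vanishes on $[-1/2,1/2]$ and equals $1$ on $[1,\infty)$. For large $K$ and $K'$, the generator applied to the bounded function $\pm\arctan(x_i/K)\,g(x_j/K')$ is at least
\[
\frac cK\,1_{\{|x_i|\le K,\ |x_j|\ge K'\}}-\frac C{K'} .
\]
By It\^o's formula, $\langle|x_i|\le K,\ |x_j|\ge K'\rangle\le CK/K'$.

The drift of $X^1$ is $-\phi_2(X^2)+O(\eps)$. Together with Step 1, this gives $\langle|x_1|\le K\rangle=0$ for every $K$. The drift of $X^k$ is $\phi_1(X^1)-\alpha\phi_k(X^k)$. A second application proves the assertion for $k$, and likewise for $k'$.

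\emph{Step 3: the two signs agree.} The difference $\Delta=X^k-X^{k'}$ has drift $-\alpha h^T\phi(X)$. It\^o's formula for $(K^2+\Delta^2)^{1/2}$ gives
\[
\limsup_{T\to\infty}\frac1T\int_0^TE\,\frac{\Delta_t\,h^T\phi(X_t)}{(K^2+\Delta_t^2)^{1/2}}\,dt\le\frac CK .
\]
By Step 2, we may replace $\phi$ by the sign function and assume that $|X^k|,|X^{k'}|>K$. The integrand is then zero if the two signs agree, and at least $1$ otherwise. Letting $K\to\infty$ gives $\langle\sgn x_k\ne\sgn x_{k'}\rangle=0$. This proves (\ref{degenerate}).

Since $\Theta_{kk}=-\alpha\ne0$, the vector $h$ is admissible in the compatibility factor of row $k$. So this factor tends to zero in probability. Finally, add $\theta_Th^T$ to the first row of $\Theta$. By Girsanov's theorem, the Kullback--Leibler divergence of the original law from the new one is $\theta_T^2T\,E\,h^TQ_Th/(2\sigma_1^2)$. It tends to zero if $\sqrt T\theta_T\to\infty$ slowly enough. Pinsker's inequality completes the proof.
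\end{proof}

Even a guarantee of ergodicity gives no effective control of the estimation error.

\begin{cor}
Let $\phi_i=\tanh$, $\sigma=I$ and $p\ge p_0$, with $p_0$ as in Theorem \ref{complete}. There is no function $g:\mathbb N\to\mathbb N$, computable even with a halting oracle, such that
\[
\operatorname{tr}Q^{-1}\le g\big(\max_{i,j}|\Theta_{ij}|\big)
\]
for all ergodic $\Theta\in\mathbb Z^{p\times p}$, where $Q=\int\phi\phi^Td\mu$.
\end{cor}
\begin{proof}
Suppose that $g$ exists. It is the pointwise limit of a computable sequence of positive functions $g_n$. For a program $e$, take the matrix that is ergodic exactly when $e\in\mathrm{FIN}$, and put $M=\max_{i,j}|\Theta_{ij}|$.

The computable numbers $I_n=E_0\,h^TQ_nh$ tend to zero if $e\notin\mathrm{FIN}$, by (\ref{degenerate}). Otherwise they tend to $h^TQh\ge2/g(M)$. Test whether a rational $1/n$-approximation of $I_n$ exceeds $1/g_n(M)$. The answers converge to the indicator of FIN. This would make FIN decidable with a halting oracle, which is a contradiction.
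\end{proof}

\section{Concluding remarks}
In large dimensions, the ergodicity assumption for model (\ref{model}) cannot be replaced by an equivalent checkable condition on $\Theta$. The same matrices show this for the compatibility condition. There is no conflict with \cite{F}, where both properties are hypotheses. A theory with explicit constants has to restrict the class of matrices, or express its bounds through observed quantities such as $Q_T$.

We have not estimated $p_0$, and our matrices are very special. The results say nothing about small dimensions, symmetric matrices or typical random matrices. Also, Theorem \ref{stat} excludes only the rate $\sqrt T$. It does not exclude consistent estimation at a slower rate in the non-ergodic case.

\end{document}
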